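# Beyond the Shannon Limit, Every Exponent-Optimal Binary Source–Channel Code Is a Random Energy Model in a Magnetic Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly drawn joint source–channel code behaves like Derrida's random energy model (REM) in a magnetic field, and its error exponents can be read off from this model. We prove a converse for binary memoryless sources and binary symmetric channels. Consider any deterministic sequence of encoders that attains the optimal error exponent at every critical source–channel pair, as almost every random sequence does. Operate it beyond the Shannon limit, with a source whose entropy is below the noiseless capacity. Then the glassy phase of its decoder is that of the REM, down to the individual energy levels. The error patterns of any fixed number of most likely messages are asymptotically independent. Their energies form, in total variation, a Poisson process whose random intensity is exponential up to a periodic factor. The posterior at glassy temperatures condenses on these messages, with Poisson–Dirichlet weights up to the same lattice effect. Reliability up to the Shannon limit already forces the free energy and magnetization of the REM, but it does not force this microscopic structure.

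## 1. Introduction

Since the work of Sourlas [1], decoding has been studied as a problem in the statistical physics of disordered systems. The reference model is Derrida's REM [2], which describes the ensemble of independently drawn codewords [3]. Merhav [4] showed that in joint source–channel coding, the bias of the source acts on this model as a magnetic field. He obtained the phase diagram of the finite-temperature decoder [5] and the magnetization of the erroneously decoded messages, and he expressed the random coding exponents through the free energies.

In that analysis the REM comes from the ensemble: the energy levels are independent because the codewords were drawn independently. This leaves open whether the REM describes good codes or only one way of constructing them. Here we show that the implication can be reversed. A sequence of encoders that attains the optimal error exponents at the critical source–channel pairs *must* have the glassy phase of the REM when it operates beyond the Shannon limit. The setting is that of [4], with a source entropy below the noiseless capacity. The hypothesis concerns only the probability of error, and it allows an arbitrary factor $e^{o(N)}$. The conclusion concerns individual energy levels, whose spacing is of order one.

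Three lines of earlier work are closest.

* The output of a capacity-achieving code is close to the optimal output distribution in normalized divergence [6], [7]. Our macroscopic result, Theorem 1, is a short application of this idea.
* REM behavior has been found for Gallager ensembles at the level of the free energy [8], and for the local level statistics of various disordered systems [9], [10]. These results concern specified random models. For Gaussian energies, conditions on pairs suffice for the classical extreme-value limits [11].
* Invariance under random displacements of the points is a known route to Poisson structure [12]–[15], and we borrow it. In those works the displacements are independent or Gaussian.

The last point is where the main difficulty lies. The natural displacement for the binary symmetric channel is a flip of one output bit. It moves all the energy levels at once, by discrete amounts whose joint law is dictated by an arbitrary code. The error probability gives information only about pairs of codewords, and pairs do not determine discrete level statistics in general. On an erasure channel, for example, the number of words of a linear code that fit the output is a power of two, and so is far from Poisson.

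Two steps overcome this. A monotonicity lemma for set systems shows that optimality of the exponent keeps the low-lying codewords at least as far apart as in the REM. An induction, based on Bessel's inequality and anti-concentration, then upgrades this one-sided statement about pairs to independence of all orders.

The paper is organized as follows. Section 2 gives the background. Section 3 states and discusses the results. Section 4 derives the free energies and the distances from the performance of the code. Section 5 analyzes the glassy phase.

## 2. Background

### 2.1 Joint Source–Channel Coding

Logarithms are natural, $h$ is the binary entropy function and $d$ is the Hamming distance. An encoder maps a message $u\in\{-1,+1\}^N$, of magnetization $m(u)=\frac1N\sum_i u_i$, to a codeword $x(u)\in\{0,1\}^n$. We consider sequences of encoders with $n/N\to\theta\in(0,\infty)$. A *pair* $(H,B)$, with $H\in\mathbb R$ and $B>0$, denotes the source and the channel

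$$P_H(u)=\frac{e^{NHm(u)}}{(2\cosh H)^N},\qquad W_B(y|x)=\frac{e^{-Bd(x,y)}}{(1+e^{-B})^n}.$$

The source parameter is $q_H=(1+\tanh H)/2$ and the crossover probability is $p_B=1/(1+e^B)$. We write $P_{H,B}$ for the law of the output $y$, and $P_e(H,B)$ for the error probability of the word MAP decoder. As in [4], the same encoder is used for all pairs. Let

$$\Delta(H,B)=h(q_H)/\theta+h(p_B)-\ln2 .$$

Reliable transmission is possible when $\Delta<0$ and impossible when $\Delta>0$.

If $\Delta(H,B)=0$, we call $(H,B)$ a *boundary pair* and $(2H,2B)$ a *critical pair*. At a critical pair, Gallager's function $\theta E_0(\rho)-E_s(\rho)$ has its unconstrained maximum at $\rho=1$. His bound [16, Problem 5.16] on the average of $P_e(2H,2B)$ is then

$$\Gamma_N=\left[\frac{(2\cosh H)^2}{2\cosh 2H}\right]^N\left[\frac{(1+e^{-B})^2}{2(1+e^{-2B})}\right]^n ,$$

and no code has a better exponent [17], [18]. This last fact explains our terminology and is not used in the proofs.

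**Definition.** A sequence of encoders is

* *reliable* if $P_e(H,B)\to0$ whenever $\Delta(H,B)<0$;
* *optimal* at the critical pair $(2H,2B)$ if $P_e(2H,2B)\le\Gamma_Ne^{o(N)}$;
* *exponent-optimal* if it is optimal at every critical pair.

Let $Q$ be the uniform law on $\{0,1\}^n$. The *weights* of a pair $(H,B)$ are

$$w_u(y)=2^nP_H(u)W_B(y|x(u)),\qquad\text{so that}\quad\sum_uw_u=P_{H,B}/Q .$$

Given $y$, a message is *$\zeta$-typical* for $(H,B)$ if $|m(u)-\tanh H|\le\zeta$ and $|d(x(u),y)/n-p_B|\le\zeta$. For such a message,

$$\tfrac1n\ln w_u=-\Delta(H,B)+O(\zeta)+o(1).\tag{1}$$

Since $P_{2H}(u)W_{2B}(y|x(u))=\Gamma_N2^{-n}w_u^2$, we have

$$P_e(2H,2B)=\Gamma_N\,\mathbf E_Q\Big[\sum_uw_u^2-\max_uw_u^2\Big].\tag{2}$$

Let $\mathcal A_u$ be the set of outputs for which $w_v\ge w_u$ for some $v\ne u$. The sum $\sum_u w_u^2\,1\{\mathcal A_u\}$ is at most twice the bracket in (2). Hence optimality at $(2H,2B)$ gives

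$$\sum_u\mathbf E_Q\big[w_u^2\,1\{\mathcal A_u\}\big]\le e^{o(n)}.\tag{3}$$

Exponent-optimal sequences are abundant. The bracket in (2) is at most $\sum_{u\neq v}w_uw_v$, which has mean at most 1 in any ensemble with uniform, pairwise independent codewords. Markov's inequality and the Borel–Cantelli lemma give almost sure optimality on a countable dense set of critical pairs. This extends to all critical pairs, because $\ln P_e$ and $\ln\Gamma_N$ are $O(N)$-Lipschitz in $(H,B)$. In particular, almost every sequence of affine Toeplitz encoders is exponent-optimal.

### 2.2 The REM in a Magnetic Field

The *operating pair* $(H,B)$ will satisfy

$$\Delta(H,B)>0,\qquad h(q_H)<\theta\ln2 .\tag{4}$$

The second condition is automatic if $\theta>1$. The energy of a message is $\mathcal E(u,y)=-\ln[P_H(u)W_B(y|x(u))]$. We list the messages as $u^{(1)},u^{(2)},\dots$ in order of increasing energy, breaking ties lexicographically, and denote their energies by $\mathcal E_1\le\mathcal E_2\le\cdots$. The finite-temperature decoder uses

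$$Z(\beta)=\sum_ue^{-\beta\mathcal E(u,y)},\qquad G_\beta(u)=e^{-\beta\mathcal E(u,y)}/Z(\beta).$$

The function $\beta\mapsto\Delta(\beta H,\beta B)$ is strictly decreasing, and by (4) it vanishes at a unique $\beta_g>1$. This is the paramagnetic–glassy transition of [4]. With $q=q_H$ and $p=p_B$, put

$$\delta=p_{\beta_gB},\qquad\phi(\beta)=\ln\big[q^\beta+(1-q)^\beta\big]+\theta\ln\frac{p^\beta+(1-p)^\beta}{2}.$$

In the REM, the lowest levels form a Poisson process of intensity proportional to $e^{\beta_g\mathcal E}d\mathcal E$ [19]. For $\beta>\beta_g$, the ordered Gibbs weights then have the Poisson–Dirichlet law

$$G^{\rm PD}_k=T_k^{-\beta/\beta_g}\Big/\sum_lT_l^{-\beta/\beta_g},$$

where $T_1<T_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.

Hamming distances are integers, so a lattice version is needed. Let $\mathcal M$ be the class of nonzero, locally finite measures $\mu$ on $\mathbb R$ such that

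$$\mu(A+2B)=\varrho\,\mu(A)\ \text{ for all Borel } A,\qquad\varrho=\Big(\frac{1-\delta}{\delta}\Big)^2=e^{2\beta_gB}.\tag{5}$$

These are the exponential intensities with a factor of period $2B$. An *REM spectrum* is the ordered sequence $\mathcal E_1^*\le\mathcal E_2^*\le\cdots$ obtained by drawing a random $\mu\in\mathcal M$ and then a Poisson process of intensity $\mu$.

With $F(t)=\mu(-\infty,t]$, we may write $\mathcal E_k^*=F^{-1}(T_k)$. The function $F^{-1}(e^{\beta_gt})-t$ has period $2B$, and its oscillation is at most $2B$ because $F^{-1}$ is nondecreasing. Hence the Gibbs weights $G_k^*$ of an REM spectrum satisfy

$$e^{-2\beta B}\le G_k^*/G_k^{\rm PD}\le e^{2\beta B}\quad\text{for all }k.\tag{6}$$

## 3. Optimal Codes and the REM in a Magnetic Field

In both theorems, $(H,B)$ satisfies (4) and $y$ is the actual channel output. The encoders are deterministic.

**Theorem 1.** *Every exponent-optimal sequence is reliable. For any reliable sequence, let $\beta>0$ satisfy $h(q_{\beta H})<\theta\ln2$, which holds for all $\beta\ge1$, and put $\beta^*=\min\{\beta,\beta_g\}$. Then, in probability,*

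$$\frac{\ln Z(\beta)}{N\beta}\to\frac{\phi(\beta^*)}{\beta^*},$$

*and $G_\beta$ concentrates on messages with $m(u)=\tanh(\beta^*H)+o(1)$ and $d(x(u),y)/n=p_{\beta^*B}+o(1)$.*

These are the paramagnetic and glassy phases found in [4] for the random ensemble. Our main result describes the glassy phase microscopically. Let $z_j(u,y)=1\{x_j(u)\ne y_j\}$ be the *error pattern* of $u$.

**Theorem 2.** *Let the sequence of encoders be exponent-optimal. More generally, let it be reliable, and optimal at the single critical pair $(2\beta_gH,2\beta_gB)$. Then the following hold.*

(i) *For every $K$, the empirical distribution of $\big(z_j(u^{(1)},y),\dots,z_j(u^{(K)},y)\big)$, $1\le j\le n$, converges in probability to the law of $K$ independent Bernoulli$(\delta)$ bits.*

(ii) *For each $N$ there is an REM spectrum, coupled with $y$, such that for every $K$,*

$$\Pr\{\mathcal E_k=\mathcal E_k^*\text{ for all }k\le K\}\to1 .$$

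(iii) *In this coupling, $\sum_k|G_\beta(u^{(k)})-G_k^*|\to0$ in probability for every $\beta>\beta_g$. Here $G_\beta(u^{(k)})=0$ for $k>2^N$.*

**Discussion.** For every such code, a bounded number of messages carries almost all of the posterior at glassy temperatures. They all have magnetization $\tanh(\beta_gH)$, and their limiting weights decay like $k^{-\beta/\beta_g}$.

Reliability alone does not imply Theorem 2. Split the source block in two, and apply an exponent-optimal encoder to each half. The resulting sequence is reliable, so its free energy is that of the REM. But the energies of the halves add, and therefore $u^{(1)}$ and $u^{(2)}$ coincide on one half. Their codewords are at distance $n\delta(1-\delta)+o(n)$, half of what (i) requires.

The two freedoms in the intensity are also needed. For $H=0$ the energies lie on a lattice. Appending $o(n)$ constant symbols to all codewords preserves exponent-optimality, while shifting all levels by a common random amount.

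We make no claim about erroneous messages in the ferromagnetic region $\Delta<0$. We also leave open whether the hypothesis can be weakened to optimality at a pair whose Gallager parameter is $\rho<1$.

## 4. Code Performance and Free Energies

### 4.1 The Output Distribution

Let $y^j$ denote $y$ with its $j$-th bit flipped, and let $P^j$ be the law of $y^j$ when $y\sim P$.

**Lemma 1.** (a) *An exponent-optimal sequence is reliable.*

(b) *For a reliable sequence, $D(P_{H,B}\|Q)=o(n)$ whenever $\Delta(H,B)\ge0$ and $h(q_H)<\theta\ln2$.*

(c) *If, in addition, $\Delta(H,B)>0$, then $P=P_{H,B}$ satisfies*

$$\frac1n\sum_{j=1}^n\|P-P^j\|_{\rm TV}\to0 .\tag{7}$$

*Proof.* In each part $h(q_H)<\theta\ln2$, so there is a $B_0$ with $\Delta(H,B_0)=0$.

(a) We must show that $P_e(H,B')\to0$ for $B'>B_0$. The decoder can add noise, so we may take $B'$ close to $B_0$. Let $w$ and $w'$ be the weights of $(H,B_0)$ and $(H,B')$. Under $(H,B')$, the transmitted message $u$ satisfies, in probability,

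$$\tfrac1n\ln w_u\to B_0(p_{B_0}-p_{B'}),\qquad\tfrac1n\ln w'_u\to h(p_{B_0})-h(p_{B'}).$$

Both limits are positive, and their ratio tends to 1 as $B'\downarrow B_0$, since $h'(p_{B_0})=B_0$. Thus, for some $c>0$, we have $w'_u\le e^{-cn}w_u^2$ with probability tending to 1. The decoder that maximizes $w_u$ therefore errs with probability at most

$$o(1)+e^{-cn}\sum_u\mathbf E_Q[w_u^2\,1\{\mathcal A_u\}],$$

which vanishes by (3).

(b) For $B'>B_0$, Fano's inequality shows that the output entropy is at least $Nh(q_H)+nh(p_{B'})-o(n)$. That is,

$$D(P_{H,B'}\|Q)\le-n\Delta(H,B')+o(n).$$

By data processing, the same bound holds for $D(P_{H,B}\|Q)$, because $B\le B_0$. Now let $B'\downarrow B_0$.

(c) Start from $P_0=P_{H,B_0}$ and flip each bit at rate 1. The law $P_t$ equals $P_{H,B}$ at a fixed time $t_1>0$, and

$$-\frac{d}{dt}D(P_t\|Q)=\sum_jD(P_t\|P_t^j).$$

The right side is nonincreasing in $t$, by data processing. At $t_1$ it is therefore at most $D(P_0\|Q)/t_1=o(n)$. Pinsker's inequality gives (7). ∎

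### 4.2 The Free Energy

Call an event *rare* if its $Q$-probability is at most $e^{-cn}$ for some $c>0$ and all large $n$. We use the standard inequality

$$P(A)\ln\frac1{Q(A)}\le D(P\|Q)+\ln2 .\tag{8}$$

By Lemma 1(b), rare events have vanishing probability under the actual output law.

*Proof of Theorem 1.* The first assertion is Lemma 1(a). Suppose next that $\beta\le\beta_g$, and let $w_u$ be the weights of $(\beta H,\beta B)$. Then

$$V:=\sum_uw_u=\frac{Z(\beta)}{\mathbf E_QZ(\beta)},\qquad\ln\mathbf E_QZ(\beta)=N\phi(\beta)+o(N).$$

We claim that for all $\epsilon,\zeta>0$, outside a rare event,

$$|\ln V|\le\epsilon n,\qquad\sum_{u\text{ not }\zeta\text{-typical}}w_u\le e^{-c(\zeta)n},\tag{9}$$

where $c(\zeta)>0$.

The $Q$-mean of the second sum is the probability that the source or the noise is atypical, which is exponentially small. So both upper bounds follow from Markov's inequality.

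For the lower bound, the event $\{V\ge\frac12\}$ has probability at least $\frac12$ under $P_{\beta H,\beta B}$. By (8) and Lemma 1(b), its $Q$-probability is $e^{-o(n)}$. One bit flip changes $\ln V$ by at most $\beta B$. The bounded differences inequality thus gives first $\mathbf E_Q\ln V\ge-o(n)$, and then that $\{\ln V<-\epsilon n\}$ is rare. This proves (9), and with it the theorem for $\beta\le\beta_g$.

From now on, $w_u$ denotes the weights of the boundary pair $(\beta_gH,\beta_gB)$, and

$$\mathcal G_\eta=\{u:\ w_u\ge e^{-\eta n}\}.$$

By (9), $\zeta$-typical messages exist for every $\zeta$. Hence (1) and (9) give $|\ln\max_uw_u|\le\epsilon n$ outside a rare event, for every $\epsilon>0$. Let $\gamma=\beta/\beta_g>1$. Then

$$Z(\beta)=[\mathbf E_QZ(\beta_g)]^\gamma\sum_uw_u^\gamma,\qquad\max_uw_u^\gamma\le\sum_uw_u^\gamma\le V^\gamma ,$$

which gives the free energy. Moreover,

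$$\sum_{u\notin\mathcal G_\eta}w_u^\gamma\le e^{-(\gamma-1)\eta n}V,$$

so $G_\beta(\mathcal G_\eta)\to1$ for every $\eta>0$. Finally, if $\eta<c(\zeta)$, then by (9) every member of $\mathcal G_\eta$ is $\zeta$-typical. ∎

We shall also need that $|\mathcal G_\eta|\to\infty$ for every $\eta>0$. Choose $\beta\in(1,\beta_g)$ close to $\beta_g$, and then a small $\zeta$. Every message that is $\zeta$-typical for $(\beta H,\beta B)$ then belongs to $\mathcal G_\eta$. Its weight for that pair is at most $e^{-n\Delta(\beta H,\beta B)/2}$, by (1). By (9), there are exponentially many such messages outside a rare event. In particular, for fixed $K$, the $K$ lowest messages belong to $\mathcal G_\eta$ with probability tending to 1.

### 4.3 The Error Exponent and the Distances

We now show that two close codewords near the ground state would cause too many errors at a lower noise level. The following lemma controls the overlaps among the error events of different competitors, without any information about the code.

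**Lemma 2.** *Let $\mathcal F$ be a nonempty family of $\ell$-subsets of $\{1,\dots,n\}$, and let $0\le a\le\ell$. Let $A_k$ be the number of $k$-subsets that meet some member of $\mathcal F$ in at least $a$ points. Let $A_k^\circ$ be the same number for a family consisting of one $\ell$-set. Then $A_k/A_k^\circ$ is nonincreasing in $k$, for $a\le k\le n$.*

*Proof.* Fix $k>a$. Put $M(z)=\max_{S\in\mathcal F}|z\cap S|$, and let $b_j$ count the $k$-sets with $M(z)=j$. For a single set, this count is $b_j^\circ=\binom\ell j\binom{n-\ell}{k-j}$.

Count the pairs $(z,z')$ of $k$-sets that differ by one exchange and have $M(z)=j$ and $M(z')=j+1$.

* Given $z$ and a maximizing $S$, every exchange of a point of $z\setminus S$ for a point of $S\setminus z$ produces such a pair.
* Given $z'$ and a maximizing $S'$, the reverse exchange must replace a point of $z'\cap S'$ by a point outside $z'\cup S'$.

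Hence

$$b_j(k-j)(\ell-j)\le b_{j+1}(j+1)(n-\ell-k+j+1),$$

with equality for $b^\circ$. So $b_j/b_j^\circ$ is nondecreasing on the support of $b^\circ$, which contains the support of $b$. It follows that $b_a/A_k\le b_a^\circ/A_k^\circ$.

Next count the pairs $(z,i)$ with $|z|=k$, $i\in z$ and $M(z\setminus\{i\})\ge a$. This gives

$$(n-k+1)A_{k-1}\ge k(A_k-b_a)+(k-a)b_a=kA_k-ab_a,$$

again with equality for a single set. Combining the two inequalities, $A_{k-1}/A_k\ge A_{k-1}^\circ/A_k^\circ$. ∎

**Lemma 3.** *Under the hypotheses of Theorem 2, for every $\epsilon>0$ and all sufficiently small $\eta>0$, the following event is rare: two distinct messages $u,v\in\mathcal G_\eta$ satisfy*

$$d(x(u),x(v))\le n[2\delta(1-\delta)-\epsilon].$$

*Proof.* Write $H_g=\beta_gH$ and $B_g=\beta_gB$. The function $(\delta-\omega/2)/(1-\delta-\omega/2)$ is strictly decreasing in $\omega$, and equals $e^{-2B_g}$ at $\omega=2\delta(1-\delta)$. So there are $c>0$ and $0<\zeta<\frac12-\delta$ such that

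$$\frac{\delta-\omega/2-3\zeta}{1-\delta-\omega/2+3\zeta}\ge e^{-2B_g+2c}\qquad\text{for }0\le\omega\le2\delta(1-\delta)-\epsilon.\tag{10}$$

Take $\eta<c\zeta$ so small that, outside a rare event, all members of $\mathcal G_\eta$ are $\zeta$-typical.

Consider an offending pair of typical messages, named so that $w_u\le w_v$. Let $z$ be the set of positions where $y$ differs from $x(u)$, and $S$ the set where $x(v)$ differs from $x(u)$. Put $k=|z|$, $\ell=|S|$ and $a=|z\cap S|$. Since $d(x(v),y)=k+\ell-2a$, we have

$$|k-\delta n|\le\zeta n,\qquad a\le\ell/2+\zeta n.$$

Fix $(u,k,\ell,a)$ arising in this way. Let $\mathcal F$ consist of the difference sets, of size $\ell$, of all $v\ne u$ with

$$P_{H_g}(v)e^{B_g(2a-\ell)}\ge P_{H_g}(u).$$

The offending outputs with these parameters number at most $A_k$. Moreover, every output whose set $z$, of any size, meets a member of $\mathcal F$ in at least $a$ points belongs to $\mathcal A_u$.

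Let $s=\lfloor\zeta n\rfloor$, and let $j$ maximize $b_j^\circ$ over $j\ge a$. Any mode of $b^\circ$ is at most $\ell/2+1$, so $j\le\ell/2+\zeta n$ for large $n$. Keeping only the $j$-th term of $A^\circ_{k-s}$, Lemma 2 and (10) give

$$\frac{A_{k-s}}{A_k}\ge\frac{A_{k-s}^\circ}{A_k^\circ}\ge\frac1{n+1}\left(\frac{k-j-s}{n-\ell-k+j+s}\right)^s\ge\frac{e^{(-2B_g+2c)s}}{n+1}.$$

At distance $k-s$ from $x(u)$ we have $w_u\ge e^{-\eta n+B_gs}$. Therefore

$$\mathbf E_Q[w_u^2\,1\{\mathcal A_u\}]\ge2^{-n}A_k\,\frac{e^{2cs-2\eta n}}{n+1}.$$

Sum over $u$ and over the at most $(n+1)^3$ triples $(k,\ell,a)$. By (3), the offending outputs have $Q$-probability at most $e^{-2(c\zeta-\eta)n+o(n)}$. ∎

## 5. The Glassy Phase

By Lemma 1(c), Section 4.2 and Lemma 3, parts (i) and (ii) of Theorem 2 follow from the next result. It involves neither the source nor the performance of the code.

**Theorem 3.** *Let $\mathcal E(u,y)=Bd(x(u),y)+c_u$, with arbitrary codewords and arbitrary constants $c_u$, and let the law of $y$ satisfy (7). Let $0<\delta<\frac12$. Suppose that for all fixed $k\ne l$, in probability,*

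$$\frac{d(x(u^{(k)}),y)}n\to\delta,\qquad\frac{d(x(u^{(k)}),x(u^{(l)}))}n\ge2\delta(1-\delta)-o(1).$$

*Then conclusions* (i) *and* (ii) *hold, with $\varrho=((1-\delta)/\delta)^2$ in (5).*

Write $\langle\cdot\rangle$ for the average over $j\in\{1,\dots,n\}$, and let

$$\chi_u(j)=\frac{z_j(u,y)-\delta}{\sqrt{\delta(1-\delta)}}.$$

Among any fixed number of lowest messages, the hypothesis reads

$$\langle\chi_u\rangle=o(1),\qquad\langle\chi_u^2\rangle=1+o(1),\qquad\langle\chi_u\chi_v\rangle\le o(1)\quad(u\ne v).\tag{11}$$

### 5.1 Flipping a Few Output Bits

Draw $y_0$ from the given law, and draw $L$ independent uniform positions $J_1,\dots,J_L$. Let $y$ be $y_0$ with these positions flipped. We always let $n\to\infty$ first and $L\to\infty$ afterwards. The symbol $o(1)$ refers to the first limit. An event is *negligible* if its probability vanishes in the iterated limit.

By (7), applied $L$ times, the law of $(y,J_1,\dots,J_L)$ is within $o(1)$ of that of $(y_0,J_1,\dots,J_L)$ in total variation. So it suffices to prove the conclusions for $y$, and the positions are asymptotically independent of $y$ as well. With probability $1-o(1)$ the positions are distinct, and then

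$$\mathcal E(u,y)=\mathcal E(u,y_0)+B(L-2S_u),\qquad S_u=\sum_{l=1}^Lz_{J_l}(u,y_0).$$

A *cell* is a couple $(u,k)$, where $k$ is an integer in the window $|k-(1-\delta)L|\le2L^{2/3}$.

* The cell is *inner* if $|k-(1-\delta)L|\le L^{2/3}$, and *outer* otherwise.
* It is *occupied* if $S_u=k$.
* Its *energy* is $\mathcal E(u,y_0)+B(L-2k)$.
* Its *mass* is $\pi_k=\binom Lk\delta^k(1-\delta)^{L-k}$.

As $L\to\infty$,

$$\pi_{k-1}/\pi_k\to\varrho>1\ \text{ uniformly in the window},\qquad\sum_{k\text{ in the window}}\pi_k\to0 .\tag{12}$$

Order the cells by energy, breaking ties as for messages. For $\lambda>1$, let $I$ be the longest initial segment of mass at most $\lambda$. It is determined by $y_0$, and its mass is at least $\lambda-1$ for large $n$.

The messages that appear in $I$ are the lowest messages of $y_0$. Their number is bounded in terms of $L$ and $\lambda$, so (11) applies to them. The cells of such a message in $I$ are exactly those with $k\ge k_u$, for some threshold $k_u$.

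**Lemma 4.** *Fix $K$.*

(a) *Outside a negligible event, the $K$ lowest messages of $y$ occupy inner cells, and these are the first $K$ occupied cells.*

(b) *In the iterated limit, the probability that they do not all occupy cells of $I$ is at most a quantity that vanishes as $\lambda\to\infty$.*

*Proof.* (a) For distinct positions, $S_u=L-\sum_lz_{J_l}(u,y)$. The positions are asymptotically independent of $y$. Hence, for each of the $K$ lowest messages of $y$, the variable $S_u$ is asymptotically Binomial$(L,1-\delta)$, and Chebyshev's inequality applies. The last assertion holds because occupied cells are ordered like their messages.

(b) Condition on $y_0$, and let $X$ count the messages of $I$ with $S_u\ge k_u$. Its mean is at least $\lambda-1-o(1)$.

For $u\ne v$, replace the $L$ couples $(z_{J_l}(u,y_0),z_{J_l}(v,y_0))$, one at a time, by independent bits with the same marginals. Each replacement lowers $\Pr\{S_u\ge k_u,S_v\ge k_v\}$ by the covariance of the two bits times a number in $[0,1]$. By (11), the two events therefore have covariance at most $o(1)$.

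Thus $\operatorname{Var}X\le\mathbf EX+o(1)$, and $\Pr\{X<K\}$ is small for large $\lambda$. If $X\ge K$, then any message that occupies a cell outside $I$ is preceded by $K$ others. Together with (a), this proves (b). ∎

### 5.2 From Pairs to Joint Independence

**Lemma 5.** *Let $\xi_0,\dots,\xi_r$ be Bernoulli$(\delta)$ bits. Suppose that $\xi_1,\dots,\xi_r$ are independent and that $\operatorname{Cov}(\xi_0,\xi_i)\le0$ for $i\ge1$. Let $(S_0,\dots,S_r)$ be the sum of $L$ independent copies of this vector. Then, for every $k_0$ and all $k_1,\dots,k_r$ in the window,*

$$\Pr\{S_0=k_0\mid S_1=k_1,\dots,S_r=k_r\}\le\gamma_L,$$

*where $\gamma_L$ depends only on $(L,r,\delta)$ and tends to $0$ as $L\to\infty$.*

*Proof.* Let $f:\{0,1\}^r\to[0,1]$ be the conditional mean of $\xi_0$. Single out a coordinate $i\ge1$, and write $f(\alpha,\xi_i)$ with $\alpha\in\{0,1\}^{r-1}$.

Given $(i,\alpha,\alpha')$, define a random variable $X$ as follows. Choose, with equal probabilities, one of the couples

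$$\big(f(\alpha,1),f(\alpha',0)\big)\quad\text{and}\quad\big(f(\alpha,0),f(\alpha',1)\big),$$

and let $X$ be the sum of two independent bits with these means.

Suppose that $\operatorname{Var}X=0$ for every $(i,\alpha,\alpha')$. Then $f$ takes only the values 0 and 1, and all its discrete partial derivatives are constant. So $f$ is a constant, or $\xi_i$, or $1-\xi_i$, for some $i$. The first and third options do not have mean $\delta$, and the second has positive covariance with $\xi_i$. Hence some variance is positive. The admissible laws form a compact set, so some $(i,\alpha,\alpha')$ has $\operatorname{Var}X\ge c$, with $c=c(r,\delta)>0$.

Arrange the $L$ copies as columns, and group the columns in consecutive twos. Call a group *useful* if its entries in row $i$ sum to 1 and the other rows of index at least 1 read $(\alpha,\alpha')$.

Under the conditioning, rows $1,\dots,r$ have the law of independent bits, with mean $k_l/L$ in row $l$, conditioned on an event of probability at least $(L+1)^{-r}$. These means stay bounded away from 0 and 1. By Hoeffding's inequality, there are at least $c'L$ useful groups except with exponentially small probability.

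Condition further on rows $1,\dots,r$ other than $i$, and on the sum of row $i$ in each group. The groups now contribute independently to $S_0$, and the useful ones contribute copies of $X$. By the Berry–Esseen theorem, every value of $S_0$ has conditional probability $O(L^{-1/2})$. ∎

*Proof of* (i). It suffices to prove the following for every $r\geq1$: for every $K$, the averages $\langle\chi_{v_1}\cdots\chi_{v_r}\rangle$, over distinct messages among the $K$ lowest, tend to 0 in probability. For $r=1$ this is (11). Assume it for all orders up to $r$, and fix $K$ and $\tau>0$.

Condition on $y_0$, and evaluate the functions $\chi$ at $y_0$. Passing to $y$ changes the averages by only $O(L/n)$. Let $\mathcal T$ be a set of $r$ messages of $I$, and put $g=\prod_{u\in\mathcal T}\chi_u$. Call another message $v$ of $I$ a *completion* of $\mathcal T$ if $|\langle g\chi_v\rangle|\ge\tau$.

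If $M$ completions have the same sign of $\langle g\chi_v\rangle$, then the Cauchy–Schwarz inequality and (11) give

$$M^2\tau^2\le\langle g^2\rangle\Big\langle\Big(\sum_v\chi_v\Big)^2\Big\rangle\le\langle g^2\rangle\big(M+o(1)M^2\big).$$

Since $g$ is bounded, $\mathcal T$ has at most $C=C(r,\delta,\tau)$ completions. This bound does not depend on $L$ or $\lambda$.

Next fix a positive integer $R$. By (12), the cells $(v,k)\in I$ with $k\ge k_v+R$ have total mass at most $2\lambda\varrho^{-R}$ for large $L$. Up to $o(1)$, this bounds the probability that one of them is occupied.

Now fix cells $(v_1,k_1),\dots,(v_r,k_r)$ of $I$ with distinct messages, a completion $v$ of these messages, and an integer $k$. By the induction hypothesis and (11), the empirical law of the $r+1$ error patterns is within $o(1)$ of the compact set of laws allowed in Lemma 5. Therefore

$$\Pr\{S_{v_1}=k_1,\dots,S_{v_r}=k_r,\ S_v=k\}\le\gamma_L\,\pi_{k_1}\cdots\pi_{k_r}+o(1).$$

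Sum over the cells, over the at most $C$ completions, and over $k_v\le k<k_v+R$. For fixed $L$ and $\lambda$, the number of terms is bounded. We find that the probability that some $\mathcal T$ and one of its completions all occupy cells of $I$ is at most$$2\lambda\varrho^{-R}+CR\lambda^r\gamma_L+o(1).$$

Let $L\to\infty$, then $R\to\infty$, and then $\lambda\to\infty$. By Lemma 4(b), the probability that an average of order $r+1$ among the $K$ lowest messages of $y$ exceeds $2\tau$ in absolute value tends to zero. This completes the induction. ∎

### 5.3 The Poisson Law

*Proof of* (ii). Apply (i) at $y_0$, with $L$ and $\lambda$ fixed. Given $y_0$, the variables $S_u$ of the messages of $I$ are within $o(1)$, in total variation, of independent Binomial$(L,\delta)$ variables.

Let $s_u$ be the mass of the cells of $u$ in $I$. Each message occupies at most one cell, so it can be coupled with a Poisson process on its cells with failure probability at most $s_u^2$. By (12), $\sum_us_u^2\le\lambda\max_us_u\to0$. Hence, outside a negligible event, the occupied cells of $I$ coincide with a Poisson process on $I$ whose intensity, given $y_0$, is the mass.

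It remains to replace this intensity by one that satisfies (5) exactly. We first show that the ends of the window play no role. By Markov's inequality, more than $K'$ cells of $I$ are occupied with probability at most $\lambda/K'+o(1)$. By Lemma 4(a), the first $K'$ occupied cells are inner. Since $K'$ is arbitrary, it is negligible that an outer cell of $I$ is occupied. By the Poisson approximation, the total mass of the outer cells of $I$ tends to zero in probability.

For each message $u$ of $I$ whose threshold cell $(u,k_u)$ is inner, consider the couples $(u,k_u+s)$ for all $s\in\mathbb Z$. Give them the masses $\pi_{k_u}\varrho^{-s}$, and define their energies and their order as for cells. Let $\mu$ be the resulting measure on the energies. If it is nonzero, then $\mu\in\mathcal M$. Otherwise, replace it by any fixed member of $\mathcal M$.

The couples with $s\ge0$ precede all those with $s<0$, because $(u,k_u-1)$ is a cell outside the initial segment $I$. The masses of the couples with $s\ge0$ differ from the masses on $I$ by an amount that vanishes in $\ell^1$, in probability. Indeed:

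* for the retained messages, this follows from (12) and the summability of $\varrho^{-s}$, since $k_u$ is at distance at least $L^{2/3}-1$ from the ends of the window;
* the discarded messages have total mass at most a constant times that of their threshold cells, which are outer.

So the Poisson process on $I$ can be coupled with the initial part of a Poisson process of intensity $\mu$, with negligible failure. By Lemma 4, the $K$ lowest energies of $y$ equal the $K$ lowest points of the latter, except with a probability that is arbitrarily small for large $\lambda$. Letting $K$, $\lambda$ and $L$ grow slowly with $n$ gives (ii). This proves Theorem 3. ∎

### 5.4 The Weights of the Posterior

*Proof of Theorem 2*(iii). By (6), $\sum_{k>K}G_k^*$ is small for large $K$, uniformly over REM spectra. In view of (ii), it suffices to prove the same for $G_\beta$.

Put $g_u(y)=e^{-\beta\mathcal E(u,y)}$ and $Z(y)=\sum_ug_u(y)$, and define

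$$D_t(y)=\sum_ug_u(y)\,1\{g_u(y)\le tZ(y)\},\qquad a(t)=\limsup_{n\to\infty}\mathbf E\,\frac{D_t(y)}{Z(y)}.$$

A message of rank greater than $K$ has Gibbs weight at most $1/K$. We must therefore show that $a(0+)=0$.

Flipping bit $j$ multiplies $g_u$ by $\kappa+\kappa'\chi_u(j)$, where $\kappa'$ is a constant and

$$\kappa=(1-\delta)e^{-\beta B}+\delta e^{\beta B}.$$

As a function of $\beta$, $\kappa$ is strictly convex and equals 1 at $0$ and at $\beta_g$. Hence $\kappa>1$.

A flip changes each Gibbs weight by a factor of at most $c=e^{2\beta B}$. Keeping only the messages of $\mathcal G_\eta$ that are counted in $D_t(y)$, we obtain

$$D_{ct}(y^j)\ge\kappa D_t(y)-Z(y)R_t(y,j),\tag{13}$$

where

$$R_t(y,j)=\kappa\,G_\beta(\mathcal G_\eta^c)+\Big|\kappa'\sum_{u\in\mathcal G_\eta,\ G_\beta(u)\le t}G_\beta(u)\chi_u(j)\Big|.$$

Given $\epsilon>0$, choose $\eta$ as in Section 4. With probability tending to 1, we have $G_\beta(\mathcal G_\eta^c)=o(1)$, and $\langle\chi_u\chi_v\rangle\le\epsilon$ for all distinct $u,v\in\mathcal G_\eta$. The mean square over $j$ of the last sum is then $O(t+\epsilon)$. Since $R_t$ is bounded, for a uniform position $J$,

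$$\mathbf E\,R_t(y,J)\le O(\sqrt{t+\epsilon})+o(1).$$

Apply (13) a second time, at $y^j$, and use $(y^j)^j=y$:

$$D_{c^2t}(y)\ge\kappa^2D_t(y)-\kappa Z(y)R_t(y,j)-cZ(y)R_{ct}(y^j,j).$$

By (7), $(y^J,J)$ has asymptotically the same law as $(y,J)$. Divide by $Z(y)$, take expectations, and let $n\to\infty$ and then $\epsilon\to0$. This gives

$$a(c^2t)\ge\kappa^2a(t)-O(\sqrt t).$$

As $t\to0$ we obtain $a(0+)\ge\kappa^2a(0+)$, and so $a(0+)=0$. ∎

## References

[1] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, vol. 339, 1989.

[2] B. Derrida, "Random-energy model: an exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[3] M. Mézard and A. Montanari, *Information, Physics, and Computation*, Oxford University Press, 2009.

[4] N. Merhav, "The random energy model in a magnetic field and joint source–channel coding," *Physica A*, vol. 387, 2008; arXiv:0803.2789.

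[5] P. Ruján, "Finite temperature error-correcting codes," *Phys. Rev. Lett.*, vol. 70, 1993.

[6] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[7] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[8] A. Montanari, "The glassy phase of Gallager codes," *Eur. Phys. J. B*, vol. 23, 2001.

[9] H. Bauke and S. Mertens, "Universality in the level statistics of disordered systems," *Phys. Rev. E*, vol. 70, 2004.

[10] G. Ben Arous, V. Gayrard and A. Kuptsov, "A new REM conjecture," in *In and Out of Equilibrium 2*, Birkhäuser, 2008.

[11] S. M. Berman, "Limit theorems for the maximum term in stationary sequences," *Ann. Math. Statist.*, vol. 35, 1964.

[12] T. M. Liggett, "Random invariant measures for Markov chains, and independent particle systems," *Z. Wahrsch. Verw. Gebiete*, vol. 45, 1978.

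[13] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, vol. 33, 2005.

[14] L.-P. Arguin and M. Aizenman, "On the structure of quasi-stationary competing particle systems," *Ann. Probab.*, vol. 37, 2009.

[15] M. Biskup and O. Louidor, "Extreme local extrema of two-dimensional discrete Gaussian free field," *Commun. Math. Phys.*, vol. 345, 2016.

[16] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[17] I. Csiszár, "Joint source–channel error exponent," *Problems of Control and Information Theory*, vol. 9, 1980.

[18] Y. Zhong, F. Alajaji and L. L. Campbell, "On the joint source–channel coding error exponent for discrete memoryless systems," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[19] D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Commun. Math. Phys.*, vol. 108, 1987.
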